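# Oscillation bounds for extreme learning machines beyond the law of large numbers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang et al. asked why the test error of the extreme learning machine (ELM) hardly depends on the random hidden layer or on the number $L$ of hidden nodes. The usual explanation is that the random kernel is close to its mean. For ridge parameter $\lambda$ this gives an oscillation of order $(\lambda L)^{-1/2}$, which is sharp for threshold nodes and useless when $L\le 1/\lambda$. We show that Gaussian weights and a continuous activation remove this barrier, for every distribution of bounded data and in every dimension. For the erf activation the gain is polynomial. For Fourier nodes the oscillation is at most $L^{-1/2+\varepsilon}$, and no node changes the test error by more than $L^{-1+\varepsilon}$, even when $\lambda$ is an arbitrary negative power of $L$. The only exceptions are widths at which the kernel spectrum falls abruptly. Such widths are rare for every distribution, and they can produce oscillation of constant order. Nothing is assumed about the eigenfunctions or the smoothness of the target.

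**Keywords:** Extreme learning machine; Oscillation bound; Generalization performance; Random features; Leverage score

## 1. Introduction

An extreme learning machine draws its hidden layer at random and fits only the output weights [1]. Two runs on the same data use different networks, yet their test errors usually almost agree. Huang et al. [2] posed two open problems about this: to bound the oscillation of the generalization performance, and to explain its insensitivity to the number $L$ of hidden nodes.

Wang, Wang and Ji [3] approached both problems through the law of large numbers for the ELM kernel. Their bound is free of the data distribution and of the dimension. However, it only bounds the generalization gap from above, so it does not compare two runs. Moreover, a network with fewer nodes than the effective dimension of the problem is not close to the infinite network. Its stability needs another explanation.

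This paper bounds the oscillation itself, in the same distribution-free framework. The main result, Theorem 3, concerns Fourier nodes. It attains the optimal exponent $1/2$ with no factor for the norm of the output weights, and it covers networks far too narrow to approximate their kernel. The key fact is that the logarithm of the leverage score of a Fourier node is a Lipschitz function of its weight, with a constant independent of the distribution and the dimension. For the erf nodes of [3], and for all uniformly continuous activations, we prove weaker bounds that still pass the limit of the law of large numbers.

Section 2 recalls ELM and earlier work. Section 3 proves and discusses the bounds. Section 4 gives examples showing what cannot be improved, and Section 5 concludes.

## 2. Extreme learning machine

Let $(X,Y)$ have an arbitrary law $\rho$ on $\mathbb R^n\times[-1,1]$ with $\|X\|\le r$. Let $\mu$ be the law of $X$, and let $f_\rho(x)=E[Y\mid X=x]$. The training set $Z=\{(x_i,y_i)\}_{i=1}^l$ consists of independent copies of $(X,Y)$.

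A hidden node is
$$g_\theta(x)=g(\theta^T\tilde x),\qquad \tilde x=\sigma(x,1),\qquad \theta\sim N(0,I_{n+1}),$$
where $|g|\le1$. Thus the weights and the bias have variance $\sigma^2$, and $\|\tilde x\|\le s:=\sigma\sqrt{1+r^2}$. The activation in [3] is $g=\operatorname{erf}$. For $g(z)=e^{\mathrm iz}$ we speak of *Fourier nodes*. These are the random Fourier features of the Gaussian kernel [4].

Given independent $\theta_1,\dots,\theta_L$, ELM outputs $f=\sum_j a_jg_{\theta_j}$, where $a\in\mathbb C^L$ minimizes
$$\frac1l\sum_{i=1}^l|f(x_i)-y_i|^2+\tau\|a\|^2,\qquad \tau=\lambda L. \tag{1}$$
For real nodes the minimizer is real. Comparison with $a=0$ gives $\tau\|a\|^2\le1$, so $f$ lies in the function class of [3] with norm bound $\lambda^{-1/2}$. (The parameter called $\lambda$ in [3, Section 2] is $1/(l\tau)$.)

The test error and its *oscillation* over the hidden layer are
$$R=E_{X,Y}(\operatorname{Re}f(X)-Y)^2,\qquad \operatorname{Osc}=\big(E\operatorname{Var}(R\mid Z)\big)^{1/2}.$$

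Earlier work falls into two groups. The first compares the network with its kernel. Rahimi and Recht [5], Bach [6], Rudi and Rosasco [7] and Avron et al. [8] prove upper bounds on the error. Without information on the leverage scores, this comparison needs about $1/\lambda$ nodes.

The second group shows that the error is close to a deterministic value. Louart et al. [9] and Mei and Montanari [10] let $n$, $l$ and $L$ grow proportionally. Mei et al. [11] assume hypercontractivity and concentration of the kernel diagonals. The closest result is that of Defilippis et al. [12]. It is dimension-free, identifies the deterministic value, and has error terms of order $L^{-1/2}$ and $l^{-1/2}$. It assumes that the eigenfunctions satisfy a Gaussian-type concentration inequality, both in the data and in the weights. We make no assumption on the eigenfunctions, and we prove the properties that we need for all data distributions.

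Several of our tools are classical. Leave-one-out identities and regularization by the tail of the spectrum appear in [9–12]. The use of hypercontractivity to improve variance bounds goes back to Kahn, Kalai and Linial and to Talagrand; see [13]. The link between Christoffel functions and Bernstein inequalities is familiar from orthogonal polynomials [14].

## 3. Bounds for the two problems

### 3.1. The oscillation of the test error

Throughout, $K\ge1$ is fixed and
$$L\ge2,\qquad 0<\lambda\le1,\qquad \lambda l\ge400K\ln(L/\lambda). \tag{2}$$
Up to a logarithm, this says that the norm bound is at most $\sqrt l$, which the bound of [3] also needs in order to be informative. Constants $C$ may change from line to line. They never depend on $n,\rho,l,L$ or $\lambda$.

#### 3.1.1. Notations

Inner products are linear in the first argument. We write $E[\xi;A]$ for $E[\xi\mathbf 1_A]$, and $E_\theta$, $P_\theta$, $\|\cdot\|_p$ refer to one fresh node $\theta$.

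$H_0$ is $\mathbb C^l$ with the empirical inner product $\frac1l\sum_i z_i\bar z_i'$, and $H=H_0\oplus L^2(\mu)$. Each of these is a space $L^2(\nu)$ with $\nu$ of total mass at most 2. A node is an element $g_\theta=(v_\theta,u_\theta)$ of $H$, with $\|g_\theta\|^2\le2$. For $h\in H$ put
$$F_h(\theta)=\langle g_\theta,h\rangle,\qquad [h]^2=\|h\|^2+\frac1\tau\sum_{j<L}|F_h(\theta_j)|^2 .$$

$T=E_\theta\, g_\theta g_\theta^*$ is the kernel operator on $H$, and
$$\chi_t(\theta)=\|(T+t)^{-1/2}g_\theta\|^2$$
is the leverage score. Their analogues on $H_0$ are $T_0$ and $\chi^0_t$.

A prime refers to the machine trained on the first $L-1$ nodes with the same $\tau$. Its output is $f'$ and its test error is $R'$. We put $e=\operatorname{Re}f'-f_\rho$, so that $\mathcal E'=\|e\|_\mu^2$ is its excess risk. Define
$$Vc=\sum_{j<L}c_jv_{\theta_j},\quad Uc=\sum_{j<L}c_ju_{\theta_j},\quad Q=\tau(\tau+VV^*)^{-1},\quad S=U(\tau+V^*V)^{-1}V^*,$$
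$$F(\theta)=\langle v_\theta,Qy\rangle,\qquad G(\theta)=\langle u_\theta-Sv_\theta,e\rangle,\qquad D(\theta)=\tau+\langle Qv_\theta,v_\theta\rangle .$$
An omitted argument means $\theta=\theta_L$.

$\mathcal S$ is the event that, for all $c\in\mathbb C^L$,
$$\Big\|\sum_{j\le L}c_ju_{\theta_j}\Big\|^2\le2\Big(\Big\|\sum_{j\le L}c_jv_{\theta_j}\Big\|^2+\tau\|c\|^2\Big).$$
The same condition restricted to $c_L=0$ defines an event $\mathcal S'\supset\mathcal S$ that does not involve $\theta_L$.

#### 3.1.2. Lemmas

The first two lemmas are known.

**Lemma 1** (Bernstein inequality with intrinsic dimension [15, Theorem 7.7.1], [16]). *Let $\xi_1,\dots,\xi_m$ be i.i.d. vectors in a separable Hilbert space, with $\|\xi_1\|^2\le B$, $B\ge1$ and $\|E\xi_1\xi_1^*\|\le1$. Then*
$$P\Big\{\Big\|\frac1m\sum_j\xi_j\xi_j^*-E\xi_1\xi_1^*\Big\|>\frac14\Big\}\le16B\,e^{-m/(40B)} .$$

For a Hilbert-valued function $\Phi$ of $\theta$, let $\Phi_j$ be its Hermite component of degree $j$. For $0\le\zeta\le1$ and an independent copy $\theta'$ of $\theta$, let
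$$N_\zeta\Phi(\theta)=E_{\theta'}\Phi\big(\zeta\theta+\sqrt{1-\zeta^2}\,\theta'\big)=\sum_j\zeta^j\Phi_j(\theta).$$

**Lemma 2** (Gaussian inequalities [17, Chapter 5], [18, Chapter 5]).

(a) *If $1<p\le q$ and $\zeta^2\le(p-1)/(q-1)$, then $\|N_\zeta\Phi\|_q\le\|\Phi\|_p$. In particular, $\|\Phi\|_q^2\le\sum_j(q-1)^j\|\Phi_j\|_2^2$ for $q\ge2$.*

(b) *For smooth $\Phi$ with bounded gradient, $E\|\nabla\Phi\|^2=\sum_jj\|\Phi_j\|_2^2$.*

(c) *If $\varphi$ is real and $b$-Lipschitz, then $\ln Ee^\varphi\le E\varphi+b^2/2$, and $P\{\varphi<E\varphi-u\}\le e^{-u^2/(2b^2)}$ for $u>0$.*

Part (a) is Nelson's theorem. It extends to vectors because $\|N_\zeta\Phi\|\le N_\zeta\|\Phi\|$ pointwise.

The next lemma measures the influence of one node.

**Lemma 3.**

(a) *For $z\in H_0$, the function $\langle v_\theta,Qz\rangle$ equals $F_h(\theta)$ for an $h$ with $[h]^2=\langle Qz,z\rangle$. On $\mathcal S'$ we have $\mathcal E'\le6$, and $G=F_h$ for an $h$ with $[h]^2\le3\mathcal E'$.*

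(b) *On $\mathcal S$,*
$$|R-R'|\le2|a_L|(|F|+|G|)\le\frac{3|F|^2+|G|^2}{D}\le15. \tag{3}$$

(c) *We have $P(\mathcal S^c)\le16\lambda^2L^{-10K}$, $\operatorname{Osc}\le7$ and*
$$\operatorname{Osc}^2\le L\,E[(R-R')^2;\mathcal S]+256L^{-9K}. \tag{4}$$

**Proof.** For $z\in H_0$,
$$\min_c\big(\|z-Vc\|^2+\tau\|c\|^2\big)=\langle Qz,z\rangle, \tag{5}$$
and the minimizer $c=(\tau+V^*V)^{-1}V^*z$ satisfies $Uc=Sz$.

(a) The first claim holds with $h=(Qz,0)$, because $I+VV^*/\tau=Q^{-1}$.

For $z=y$, the minimizer satisfies $\|Vc\|^2+\tau\|c\|^2=\langle y,Vc\rangle\le\|Vc\|$, so this quantity is at most 1. On $\mathcal S'$ we get $\|f'\|_\mu^2\le2$ and $\mathcal E'\le(1+\sqrt2)^2<6$.

Now put $c=(\tau+V^*V)^{-1}U^*e$. Then $G=F_h$ with $h=(-Vc,e)$, and $|G(\theta_j)|=\tau|c_j|$ for $j<L$. Hence $[h]^2=\mathcal E'+m$, where
$$m=\|Vc\|^2+\tau\|c\|^2=\langle e,Uc\rangle\le\sqrt{2m\mathcal E'} .$$
This gives $m\le2\mathcal E'$.

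(b) By (5), $a_L$ minimizes $\langle Q(y-av),y-av\rangle+\tau|a|^2$, where $v=v_{\theta_L}$. Therefore $a_L=\bar F/D$ and $f=f'+a_L\psi$, with $\psi=u_{\theta_L}-Sv$. It follows that
$$R-R'=2\operatorname{Re}(a_LG)+\|\operatorname{Re}(a_L\psi)\|_\mu^2 .$$
The function $\psi$ is the network with output weights $(-c,1)$, where $c$ is the minimizer in (5) for $z=v$. So $\|\psi\|_\mu^2\le2D$ on $\mathcal S$, which proves the first two inequalities. The last follows from the Cauchy–Schwarz bounds $|F|^2\le D$ and $|G|^2\le2D\mathcal E'$.

(c) Fix the nodes, and let $\Gamma$ be their Gram matrix in $L^2(\mu)$. Apply Lemma 1 to the $l$ vectors $(\Gamma+\tau)^{-1/2}(\overline{g_{\theta_j}(x_i)})_{j\le L}$, with $B=L/\tau=1/\lambda$. With (2), this gives $P(\mathcal S^c)\le16\lambda^{-1}(\lambda/L)^{10K}$.

The Efron–Stein inequality [18, Theorem 3.1] and symmetry give $\operatorname{Osc}^2\le L\,E(R-R')^2$. Since $|f|,|f'|\le\lambda^{-1/2}$, all risks and excess risks are at most $4/\lambda$, and (4) follows. Finally, the excess risk of $f$ is at most 6 on $\mathcal S$, as in (a). Its second moment is therefore below 49, so $\operatorname{Osc}\le7$. □

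Let $\mathcal N(t)$ be the event that
$$E_\theta|F_h(\theta)|^2\le4t[h]^2\quad\text{for all }h\in H.$$
It does not involve $\theta_L$.

**Lemma 4.** *Fix $Z$, $t\ge\lambda$ and $B\ge1$ with $E_\theta[\chi_t;\chi_t>B]\le1/4$. Then $\mathcal N(t)$ fails with probability at most $16Be^{-L/(80B)}$.*

**Proof.** Apply Lemma 1 to $\xi_j=(T+t)^{-1/2}g_{\theta_j}\mathbf 1\{\chi_t(\theta_j)\le B\}$ for $j<L$. The operator $E\xi_j\xi_j^*$ is within $1/4$ of $T(T+t)^{-1}$. Outside the stated probability we therefore have
$$T\le\frac1{L-1}\sum_{j<L}g_{\theta_j}g_{\theta_j}^*+\frac{T+t}2 .$$
Rearrange and use $2/(L-1)\le4/L\le4t/\tau$. □

By (3), a large oscillation requires rare nodes at which $F$ or $G$ is large relative to $\sqrt D$. The remaining lemmas limit such nodes. For bounded functions, the trivial estimate is $E|F_h|^4\le C\,E|F_h|^2$. For erf nodes we gain a power.

**Lemma 5.** *Let $g=\operatorname{erf}$ and $\gamma=1/(4+8s^2)$. If $\|h\|\le5$, then*
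$$E_\theta|F_h|^4\le256\,(E_\theta|F_h|^2)^{1+\gamma}.$$

**Proof.** Put $\varphi=F_h/16$ and $\varrho=2s^2/(1+2s^2)$. For $\operatorname{Re}\omega>\varrho$ define
$$\Phi(\omega,\theta)=\frac1{16}\int\operatorname{erf}\Bigg(\frac{\theta^T\tilde x}{\sqrt{(1+2\|\tilde x\|^2)\omega-2\|\tilde x\|^2}}\Bigg)\bar h\,d\nu .$$
The radicand has positive real part, so the argument $z$ of erf satisfies $\operatorname{Re}z^2\ge0$. For such $z$ we have $|\operatorname{erf}z|\le2$. Indeed, we may assume $\operatorname{Re}z\ge0$ and use
$$1-\operatorname{erf}z=\frac2{\sqrt\pi}\,e^{-z^2}\int_0^\infty e^{-u^2-2zu}\,du .$$
Since $\int|h|\,d\nu\le8$, the function $\Phi$ is holomorphic in $\omega$ and $|\Phi|\le1$.

For standard normal $\xi$ we have $E\operatorname{erf}(a+b\xi)=\operatorname{erf}(a/\sqrt{1+2b^2})$. Hence $\Phi(\omega,\cdot)=N_{\omega^{-1/2}}\varphi$ for real $\omega\ge1$. By the identity theorem, the Hermite components of $\Phi(\omega,\cdot)$ are $\omega^{-j/2}\varphi_j$ throughout the half-plane. In particular, $\|\Phi(\omega,\cdot)\|_2=\|\varphi\|_2$ when $|\omega|=1$.

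Consider the domain $\{|\omega|<1,\ \operatorname{Re}\omega>\varrho\}$ and its point $\omega_0=(1+\varrho)/2$. Since $\operatorname{Re}\omega$ is harmonic, the circular arc has harmonic measure at least $1/2$ at $\omega_0$. Let $\pi$ be this measure on the arc, normalized to mass 1. As $\ln|\Phi|$ is subharmonic and nonpositive, Jensen's inequality gives
$$|\Phi(\omega_0,\theta)|^4\le\exp\int\ln|\Phi(\omega,\theta)|^2\,d\pi(\omega)\le\int|\Phi(\omega,\theta)|^2\,d\pi(\omega).$$
Thus $\|\Phi(\omega_0,\cdot)\|_4^4\le\|\varphi\|_2^2$.

Now $\varphi=N_{\sqrt{\omega_0}}\Phi(\omega_0,\cdot)$, so Lemma 2(a) gives $\|\varphi\|_q\le\|\varphi\|_2^{1/2}$ for $q=1+3/\omega_0>4$. Hölder's inequality between the exponents 2 and $q$ yields
$$E|\varphi|^4\le(E|\varphi|^2)^{1+\frac{q-4}{2(q-2)}} .$$
Finally, $\frac{q-4}{2(q-2)}\ge\frac{1-\omega_0}2=\gamma$ and $E|\varphi|^2\le1$. □

**Lemma 6.** *Let $g$ be uniformly continuous, and fix $s,\alpha,C_0>0$. If $\|h\|\le5$ and $E_\theta|F_h|^2\le C_0\ln L/L$, then $P_\theta\{|F_h|>\alpha\}=o(1/L)$ as $L\to\infty$, uniformly in $h$, $\nu$ and $n$.*

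**Proof.** Put $u=(\ln L)^{-3/4}$ and $\zeta=\sqrt{1-u}$. By Lemma 2(a), $\|N_\zeta F_h\|_{2+u}\le\|F_h\|_2$. Hence
$$P_\theta\{|N_\zeta F_h|>\alpha/2\}\le\Big(\frac{4C_0\ln L}{\alpha^2L}\Big)^{1+u/2}=o(1/L).$$

For each $\delta>0$ there is a $C_\delta$ with $|g(z)-g(z')|\le\delta+C_\delta|z-z'|$. Therefore
$$|g_\theta(x)-N_\zeta g_\theta(x)|\le\delta+C_\delta\big(u|\theta^T\tilde x|+s\sqrt u\big).$$
With $p=2\ln L$, Minkowski's inequality gives
$$\|F_h-N_\zeta F_h\|_p\le8\delta+8C_\delta s(u\sqrt p+\sqrt u).$$
For small $\delta$ and large $L$ this is at most $\alpha/6$. Markov's inequality then gives $P_\theta\{|F_h-N_\zeta F_h|>\alpha/2\}\le3^{-p}\le L^{-2}$. □

The next lemma is the main step. Part (c) controls the denominator in (3).

**Lemma 7.** *For $\varepsilon\in(0,1)$ there are $c>0$ and $L_0$, depending only on $\varepsilon$ and $K$, such that the following holds for Fourier nodes when $L\ge L_0$ and $s^2\le c\ln L$. It holds both in $H$ and in $H_0$.*

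(a) *Let $M$ be a bounded operator into a Hilbert space, with $E_\theta\|Mg_\theta\|^2\le m$ and $\|M\|^2\le L^Km$. Then the event $A=\{\|Mg_\theta\|^2>L^{\varepsilon/4}m\}$ satisfies*
$$E_\theta[\|Mg_\theta\|^2;A]\le L^{-3K}m,\qquad P_\theta(A)\le L^{-3K}.$$

(b) *If $t\ge L^{-K}$, then $P_\theta\{\chi_t<L^{-\varepsilon/4}E_\theta\chi_t\}\le L^{-3K}$.*

(c) *If $t\ge L^{-K}$ and $E_\theta\chi_t\ge L^{1+\varepsilon}/3$, then every subspace $\mathcal V$ of dimension at most $L$ satisfies*
$$P_\theta\{\operatorname{dist}(g_\theta,\mathcal V)^2<tL\}\le2L^{-3K}.$$

**Proof.** Put $p=2+24K/\varepsilon$. Choose $\delta>0$ so small that $\delta\le\varepsilon^2/(5000K)$ and $\delta\ln(2p)\le\varepsilon/16$. Set
$$k=\delta\ln L,\qquad \beta=\exp((K+2)/\delta),\qquad c=1/\beta .$$
Then $\beta\ge2p$ and $c\le\delta$.

The degree-$j$ component of $\theta\mapsto e^{\mathrm i\theta^T\tilde x}$ has squared norm $e^{-\|\tilde x\|^2}\|\tilde x\|^{2j}/j!\le s^{2j}/j!$. So for every bounded operator $M$, the function $\Phi=Mg_\theta$ satisfies
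$$\sum_j\beta^{j-k}\|\Phi_j\|_2^2\le2\|M\|^2\beta^{-k}e^{\beta s^2}\le L^{-K}\|M\|^2. \tag{6}$$

(a) We may assume $m>0$. Since $(2p)^j\le(2p)^k(1+\beta^{j-k})$, Lemma 2(a) and (6) give
$$\|\Phi\|_{2p}^2\le2(2p)^km\le L^{\varepsilon/8}m$$
for large $L$. Consequently
$$E_\theta[\|\Phi\|^2/m;A]\le L^{\varepsilon p/8-\varepsilon(p-1)/4}=L^{-3K},$$
which implies both claims.

(b) Put $|h|_t^2=\|F_h\|_2^2+t\|h\|^2=\langle(T+t)h,h\rangle$. By duality,
$$\chi_t(\theta)^{1/2}=\sup\{|F_h(\theta)|:|h|_t\le1\}. \tag{7}$$

The class of functions $F_h$ is closed under differentiation. For a unit vector $\xi$,
$$\partial_\xi F_h=F_{\tilde h},\qquad \tilde h=-\mathrm i(\xi^T\tilde x)h,\qquad\|\tilde h\|\le s\|h\|.$$
Using Lemma 2(b), the inequality $j\le k+\beta^{j-k}$, and (6) with $M=\langle\cdot,h\rangle$, we get
$$\|F_{\tilde h}\|_2^2\le k\|F_h\|_2^2+t\|h\|^2 .$$
Hence, for large $L$,
$$|\tilde h|_t^2\le(k+1+s^2)|h|_t^2\le3k|h|_t^2 .$$

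By (7),
$$\|(T+t)^{-1/2}\partial_\xi g_\theta\|=\sup_{|h|_t\le1}|F_{\tilde h}(\theta)|\le\sqrt{3k\,\chi_t(\theta)} .$$
Since $\chi_t>0$, it follows that
$$\|\nabla\ln\chi_t(\theta)\|\le2\sqrt{3k}\qquad\text{for every }\theta. \tag{8}$$

Lemma 2(c) now gives $E_\theta\ln\chi_t\ge\ln E_\theta\chi_t-6k$, and $6k\le\frac\varepsilon8\ln L$. It also shows that $\ln\chi_t$ falls more than $\frac\varepsilon8\ln L$ below its mean with probability at most
$$\exp\Big(-\frac{\varepsilon^2\ln L}{1536\,\delta}\Big)\le L^{-3K}.$$

(c) Let $M=(T+t)^{-1/2}$, and let $\Pi$ be the orthogonal projection onto $M\mathcal V$. Since $\|M\|^2\le1/t$,
$$\operatorname{dist}(g_\theta,\mathcal V)^2\ge t\operatorname{dist}(Mg_\theta,M\mathcal V)^2=t\big(\chi_t(\theta)-\|\Pi Mg_\theta\|^2\big).$$
We have $E_\theta\|\Pi Mg_\theta\|^2=\operatorname{tr}(\Pi T(T+t)^{-1})\le L$. By (a) and (b), outside probability $2L^{-3K}$ the bracket is at least $L^{1+3\varepsilon/4}/3-L^{1+\varepsilon/4}$. This exceeds $L$ for large $L$. □

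#### 3.1.3. Theorems

We start with what boundedness alone gives. This is the rate of the law of large numbers, as in [5].

**Theorem 1.** *For every activation with $|g|\le1$, we have $\operatorname{Osc}\le15(\lambda L)^{-1/2}$.*

**Proof.** We have $|F|\le1$, and Lemma 3(a) gives $|G|\le6$ on $\mathcal S$. By symmetry, $L\,E|a_L|^2=E\|a\|^2\le1/\tau$. So (3) and (4) give $\operatorname{Osc}^2\le196/\tau+256L^{-9}\le197/\tau$. □

This says nothing at $L=1/\lambda$. For continuous activations the oscillation vanishes there too.

**Theorem 2.**

(a) *For $g=\operatorname{erf}$ and $\gamma=1/(4+8s^2)$, there is an absolute constant $C$ such that*
$$\operatorname{Osc}^2\le\frac{C}{\lambda^2L}\Big(\lambda+\frac{\ln L}L\Big)^{1+\gamma}.$$
*In particular, $\operatorname{Osc}$ is polynomially small in $L$ whenever $\lambda\ge L^{-1-\gamma/3}$.*

(b) *Let $g$ be uniformly continuous, and fix $s$ and $\tau_0>0$. Then $\operatorname{Osc}\to0$ as $L\to\infty$, uniformly over all $n$, $\rho$, $l$ and $\lambda\ge\tau_0/L$ satisfying (2).*

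**Proof.** Since $\operatorname{Osc}\le7$, we may assume that $L$ is large. Put $t_0=\lambda+1000\ln L/L$. Then $\chi_{t_0}\le2/t_0\le L/(500\ln L)$, so Lemma 4 shows that $\mathcal N(t_0)$ fails with probability at most $L^{-5}$. On $\mathcal S'\cap\mathcal N(t_0)$, Lemma 3(a) writes each of $F$ and $G$ as $F_h$ with
$$\|h\|\le5,\qquad E_\theta|F_h|^2\le72t_0 .$$
Neither this event nor $h$ involves $\theta_L$.

(a) Use Lemma 5 and $D\ge\tau$ in (3) and (4). This gives $\operatorname{Osc}^2\le CLt_0^{1+\gamma}/\tau^2+CL^{-4}$, and the first term dominates.

(b) If $\tau\ge\ln L$, use Theorem 1. Otherwise $t_0\le1001\ln L/L$, and Lemma 6 applies. Fix $\alpha>0$. In (3), use the bound $4\alpha|a_L|$ when $|F|,|G|\le\alpha$, and the bound 15 otherwise. Then (4) gives $\operatorname{Osc}^2\le16\alpha^2/\tau_0+o(1)$, and $\alpha$ is arbitrary. □

To state the main theorem, let $\kappa_1,\kappa_2,\dots$ be the eigenvalues of the kernel operator on $L^2(\mu)$. Their sum is at most 1. The effective dimension and its inverse are
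$$d(t)=\sum_i\frac{\kappa_i}{\kappa_i+t}\le\frac1t,\qquad t(m)=\min\{t\ge\lambda:d(t)\le m\}.$$
For $\varepsilon\in(0,1)$ put
$$t_+=t(L^{1-\varepsilon}),\qquad t_-=t(L^{1+\varepsilon}),\qquad \Lambda=t_+/t_-\ge1 .$$
The ratio $\Lambda$ measures how far the spectrum falls near the index $L$.

Let $y^\circ=(f_\rho(x_i))_{i\le l}$ be the vector of noiseless labels, and put
$$\mathcal B=\mathcal E'+\langle Qy^\circ,y^\circ\rangle+\frac{1+d(t_+)}l .$$
The three terms are the excess risk, the regularized approximation error (5), and a variance term. By Lemma 3, $\mathcal B\le8$ on $\mathcal S'$ and $E\mathcal B^2\le C$.

**Theorem 3.** *For $\varepsilon\in(0,1)$ there are $c,C>0$, depending only on $\varepsilon$ and $K$, with the following property. For Fourier nodes with $s^2\le c\ln L$ and $t_-\ge L^{-K}$,*
$$P\big\{|R-R'|>C\Lambda L^{-1+\varepsilon}\mathcal B\big\}\le CL^{-3K} \tag{9}$$
*and*
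$$\operatorname{Osc}\le C\Lambda L^{-1/2+\varepsilon}(E\mathcal B^2)^{1/2}+CL^{-K}. \tag{10}$$
*In particular, $\operatorname{Osc}\le C\Lambda L^{-1/2+\varepsilon}$. The same statements hold for $g=\sin$ with $t_-$ replaced by $\lambda$.*

The condition $t_-\ge L^{-K}$ always holds when $\lambda\ge L^{-K}$.

**Proof.** We may assume that $L$ is large. Each step below discards an event of probability at most $CL^{-3K}$.

*Step 1: the training inputs.* Let $\phi_x\in L^2(P_\theta)$ be the function $\theta\mapsto g_\theta(x)$. Put $\Sigma=E\phi_X\phi_X^*$, and let $\hat\Sigma$ be its empirical version. The operators $\Sigma$, $\hat\Sigma$ and $\Sigma+\hat\Sigma$ have the same nonzero eigenvalues as the kernel operators on $L^2(\mu)$, $H_0$ and $H$, respectively. So
$$\hat d(t):=E_\theta\chi_t^0=\operatorname{tr}\hat\Sigma(\hat\Sigma+t)^{-1},\qquad E_\theta\chi_t\le d(t)+\hat d(t).$$

Lemma 1, applied to $(\Sigma+\lambda)^{-1/2}\phi_{x_i}$ with $B=1/\lambda$, gives
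$$\tfrac34(\Sigma+t)\le\hat\Sigma+t\le\tfrac54(\Sigma+t)\qquad\text{for all }t\ge\lambda .$$
Hence $\hat d(t)$ lies between $4/5$ and $4/3$ times $\operatorname{tr}\hat\Sigma(\Sigma+t)^{-1}$. This trace is an average of $l$ independent variables in $[0,1/\lambda]$ with mean $d(t)$.

By Chernoff's bounds, the trace exceeds $2(1+d(t))$ with probability at most $e^{-\lambda l/3}$. It is below $d(t)/2$ with probability at most $e^{-\lambda ld(t)/8}$. Also, $d(t_-)=L^{1+\varepsilon}$ whenever $t_->\lambda$. By (2) we may therefore assume
$$\hat d(t_+)\le3(1+d(t_+)),\qquad E_\theta\chi_{t_+}\le7L^{1-\varepsilon},\qquad \hat d(t_-)\ge L^{1+\varepsilon}/3\ \text{ if }t_->\lambda .$$

*Step 2: the first $L-1$ nodes.* Apply Lemma 7(a) with $M=(T+t_+)^{-1/2}$ and $m=7L^{1-\varepsilon}$. It verifies the hypothesis of Lemma 4 with $B=7L^{1-3\varepsilon/4}$. So we may assume $\mathcal N(t_+)$. We may also assume $\mathcal S'$.

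Restricted to $H_0$, the event $\mathcal N(t_+)$ gives $T_0+t_+\le5t_+Q^{-1}$. Equivalently,
$$Q\le5t_+(T_0+t_+)^{-1}. \tag{11}$$
Nothing so far involves $\theta_L$.

*Step 3: the denominator.* The operator $Q$ dominates the projection onto the orthogonal complement of the range of $V$. Thus
$$D\ge\lambda L+\operatorname{dist}(v_{\theta_L},\operatorname{ran}V)^2 .$$
If $t_->\lambda$, apply Lemma 7(c) in $H_0$. If $t_-=\lambda$, use the first term. In both cases
$$D\ge t_-L .$$

*Step 4: the numerator.* Write $F=F^\circ+F^{\rm noise}$, where $F^\circ=\langle v_{\theta_L},Qy^\circ\rangle$. On $\mathcal N(t_+)$, Lemma 7(a) applies to $M=\langle\cdot,h\rangle$ with $m=4t_+[h]^2$, because $t_+\ge L^{-K}$. Together with Lemma 3(a), it gives
$$|F^\circ|^2\le4L^{\varepsilon/4}t_+\langle Qy^\circ,y^\circ\rangle,\qquad |G|^2\le12L^{\varepsilon/4}t_+\mathcal E' .$$

Given the inputs and all the nodes, the variables $y_i-y_i^\circ$ are independent and centered, and each lies in an interval of length 2. Hoeffding's inequality for the real and imaginary parts gives
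$$|F^{\rm noise}|^2\le\frac{12K\ln L}{l}\,\|Qv_{\theta_L}\|^2 .$$
By $Q^2\le Q$, (11) and Lemma 7(a) in $H_0$,
$$\|Qv_{\theta_L}\|^2\le5t_+\chi^0_{t_+}(\theta_L)\le15L^{\varepsilon/4}t_+(1+d(t_+)).$$
Altogether, $3|F|^2+|G|^2\le CL^\varepsilon t_+\mathcal B$.

*Step 5: conclusion.* Discard $\mathcal S^c$ and insert Steps 3 and 4 into (3). This proves (9). On the exceptional part of $\mathcal S$ we still have $|R-R'|\le15$. So (4) gives
$$\operatorname{Osc}^2\le C\Lambda^2L^{-1+2\varepsilon}E\mathcal B^2+CL^{1-3K},$$
which implies (10).

For sine nodes, (6) and Lemma 7(a) remain valid, since $\sin z=\operatorname{Im}e^{\mathrm iz}$. Parts (b) and (c) are needed only in Step 3, which we replace by $D\ge\lambda L$. □

The factor $\Lambda$ can usually be dropped.

**Corollary 1.** *Fix $s$ and $\eta\in(0,1)$. The constants below depend only on $s$, $\eta$, $K$ and the constants in the hypotheses.*

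(a) *For Fourier or sine nodes and $K\ge2$,*
$$\operatorname{Osc}\le CL^{-1/2+\eta}\max\{1,(\lambda L)^{-1}\}.$$

(b) *Suppose $c_1t^{-1/\alpha}\le d(t)\le c_2t^{-1/\alpha}$ on $[\lambda,1]$, and $K\ge2\alpha$. Then Fourier nodes satisfy $\operatorname{Osc}\le CL^{-1/2+\eta}$ at every width allowed by (2).*

(c) *For every $\mu$ and $\lambda$ there is a set $\mathcal I$ of widths, not depending on the labels or on $l$, with*
$$\sum_{L\in\mathcal I}\frac1L\le\eta\ln\frac1\lambda ,$$
*such that Fourier nodes satisfy $\operatorname{Osc}\le CL^{-1/2+\eta}$ at every width $L\ge\lambda^{-1/K}$ outside $\mathcal I$ allowed by (2).*

**Proof.** Bounded $L$ is covered by $\operatorname{Osc}\le7$. We may therefore assume that $L$ is large, so that $s^2\le c\ln L$.

(a) The claim is trivial if $\lambda<L^{-2}$. Otherwise, use Theorem 3 with $\varepsilon=\eta/2$ and $t_+\le\max\{\lambda,L^{\varepsilon-1}\}$.

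(b) For $m\ge1$, the number $t(m)$ is comparable to $\max\{\lambda,m^{-\alpha}\}$. Hence $\Lambda\le CL^{2\alpha\varepsilon}$, and $t_-\ge L^{-K}$ for large $L$. Take $\varepsilon=\eta/(1+2\alpha)$.

(c) Put $\varepsilon=\eta^2/(24K)$ and $u_0=\ln(1/\lambda)$. If $u_0=0$ then $\Lambda=1$, so assume $u_0>0$. The function $\varphi(u)=\ln(t(e^u)/\lambda)$ is nonincreasing on $[0,\infty)$, is at most $u_0$, and vanishes for $u\ge u_0$. Therefore
$$\int_0^\infty\big[\varphi((1-2\varepsilon)u)-\varphi((1+\varepsilon)u)\big]\,du\le6\varepsilon u_0^2 .$$

Let $\mathcal I$ consist of the large widths $L\ge\lambda^{-1/K}$ with $\Lambda>L^{\eta/2}$. For such $L$, the integrand exceeds $\eta u_0/(2K)$ throughout $[\ln L,\ln(L+1)]$. This interval has length at least $1/(2L)$. Thus $\sum_{L\in\mathcal I}1/L\le24\varepsilon Ku_0/\eta=\eta u_0$. Outside $\mathcal I$, apply Theorem 3. □

### 3.2. Why the number of hidden nodes matters little

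Inequality (9) addresses the insensitivity problem for a single trained network. By symmetry and a union bound, with probability at least $1-CL^{1-3K}$, deleting any one node and refitting changes the test error by at most $C\Lambda L^{-1+\varepsilon}$.

Now keep $\tau$ fixed and add $m\le L$ nodes. Suppose the hypotheses of Theorem 3 hold at each intermediate width, with $\Lambda\le\bar\Lambda$. Summing (9) shows that the test error moves by at most $C\bar\Lambda L^{\varepsilon}m/L$, again with probability at least $1-CL^{1-3K}$.

The reason is visible in (3). A node can have a large effect if it is unusually well aligned with the residual, and Lemma 7(a) excludes this. It can also have a large effect if the other nodes cancel it unusually well, so that it can carry a large output weight. Lemma 7(c) excludes this. When $t_->\lambda$, the part of a new node that the others cannot reproduce acts as a ridge of size $t_-$. Neither argument requires the finite kernel to be close to its mean.

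### 3.3. Relation to earlier observations

Parviainen et al. [19] observed that the randomness of ELM fades as $L$ grows, and [3] attributes this to convergence of the kernel. Corollary 1 shows that the test error settles much earlier. It is nearly deterministic even for $L\ll d(\lambda)$, where a kernel of rank $L$ cannot reproduce the infinite machine.

The experiments in [3, 20] found the infinite erf machine insensitive to large $\sigma$. The worst-case oscillation of the finite machine behaves differently. The exponent $\gamma$ in Theorem 2 tends to zero as $\sigma\to\infty$, and Section 4.1 shows that no improvement of Theorem 1 can be uniform in $\sigma$.

## 4. Examples

### 4.1. Theorem 1 is sharp for threshold nodes

Let $g=\operatorname{sign}$ and $\lambda\le1/2$. Let $X=\pm\tan(\pi\lambda/2)$ with equal probabilities, and let $Y=\operatorname{sign}X$. A node equals $\pm Y$ with probability $\lambda$, and is otherwise constant on the data. As $l\to\infty$,
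$$R\to\Big(\frac\tau{\tau+N}\Big)^2,\qquad N\sim\operatorname{Bin}(L,\lambda).$$

For $\lambda=1/L$, the variable $N$ tends to a Poisson variable of mean 1, so the oscillation stays bounded away from zero. Thus Theorem 2(b) fails without continuity. For $\tau\to\infty$, the delta method and Fatou's lemma give an oscillation of order at least $\tau^{-1/2}$. For fixed $L$ and $l$, erf nodes converge to these nodes as $\sigma\to\infty$.

### 4.2. The exponent 1/2 is optimal

Take Fourier nodes with $\sigma=\lambda=1$. Let $X=\pm1/2$ with equal probabilities, and let $Y=\operatorname{sign}X$. Here $\Lambda=1$.

As $l\to\infty$, $R$ tends to a smooth function of $m=L^{-1}\sum_je^{\mathrm iw_j}$, where the $w_j$ are the input weights. For real $m$ this function is $4/(3-m)^2$, so its gradient at $Em=e^{-1/2}$ is nonzero. The central limit theorem gives an oscillation of order at least $L^{-1/2}$.

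### 4.3. Exceptional widths exist

**Proposition 1.** *For Fourier nodes with $\sigma=r=1$, $\lambda=L^{-50}$ and $l=L^{51}$, there are data distributions $\rho_L$ with $\liminf_{L\to\infty}\operatorname{Osc}>0$.*

**Proof.** Let $n=L$. Use the atoms $z_0=0$ and $z_k=\epsilon_k\mathbf e_k$ for $1\le k\le L$, where $\mathbf e_k$ is the $k$th coordinate vector, $\epsilon_k=L^{-10}$ for $k\le L-2$, and $\epsilon_{L-1}=\epsilon_L=L^{-20}$. Give mass $1/4$ to each of $z_0,z_{L-1},z_L$, and share the rest equally. The label is 1 at $z_L$ and 0 elsewhere. Biases can be absorbed into the output weights.

Let $W=(w_{jk})$ be the Gaussian matrix of input weights, and put
$$\Xi_{jk}=\frac{e^{\mathrm i\epsilon_kw_{jk}}-1}{\mathrm i\epsilon_k}.$$
With probability tending to 1, we have $\|W\|,\|W^{-1}\|\le L$ [21]. Then $\|\Xi-W\|\le L^{-7}$ and $\|\Xi^{-1}\|\le2L$.

The vector $q=W^{-1}\mathbf 1$ has a rotation-invariant law. So $(q_{L-1},q_L)=\varrho(\cos\phi,\sin\phi)$ with $\phi$ uniform. With probability tending to 1,
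$$\varrho\ge\|q\|/L,\qquad \|q\|\ge L^{-1/2},\qquad\|\Xi^{-1}\mathbf 1-q\|\le2L^{-6}\|q\| .$$

Put $c_k=(\Xi^{-1}\mathbf 1)_k/\epsilon_k$ for $k\ge1$, and $c_0=-\mathrm i-\sum_{k\ge1}c_k$. On the atoms, the nodes span the hyperplane $\{f:\sum_kc_kf(z_k)=0\}$. The estimates above give, in Euclidean norm,
$$\frac{L^{-20}}\varrho\,c=(-\cos\phi-\sin\phi,\,0,\dots,0,\,\cos\phi,\,\sin\phi)+O(L^{-4}).$$

The empirical masses $p_k$ are within a factor $1+o(1)$ of the true masses, with probability tending to 1. Since $f(z_k)-f(z_0)=\mathrm i\epsilon_k(\Xi^Ta)_k$, every network has squared empirical norm at least $C^{-1}L^{-44}\|a\|^2$. As $\tau=L^{-49}$, the ridge fit is within $O(L^{-5})$ of the orthogonal projection onto the hyperplane.

The residual of that projection at $z_k$ is $c_L(\bar c_k/p_k)\big/\sum_j(|c_j|^2/p_j)$. Hence, in probability,
$$R-\frac{\sin^2\phi}{4\big(1+(\cos\phi+\sin\phi)^2\big)}\to0 .$$
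The angle $\phi$ depends only on the hidden layer. Fatou's lemma, applied to two independent hidden layers, completes the proof. □

Thus the factor $\Lambda$ cannot be omitted from Theorem 3, nor the set $\mathcal I$ from Corollary 1(c).

## 5. Conclusions

For bounded activations in general, the oscillation of ELM is of order at most $(\lambda L)^{-1/2}$, and threshold nodes attain this order. With Gaussian weights and a uniformly continuous activation, the test error remains stable where this bound fails, for all bounded data in any dimension. For Fourier nodes the oscillation is at most $L^{-1/2+\varepsilon}$ away from abrupt drops of the spectrum. The exponent is optimal and the exception is necessary.

Three questions remain open here. We have not identified the value around which the test error concentrates. Condition (2) leaves out penalties below about $1/l$, including interpolation. Finally, the exponent for erf nodes is not claimed to be optimal: the gradient bound (8) uses a property of the exponential that erf lacks.

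## References

[1] G.-B. Huang, Q.-Y. Zhu, C.-K. Siew, Extreme learning machine: theory and applications, Neurocomputing 70 (2006) 489–501.

[2] G.-B. Huang, D.H. Wang, Y. Lan, Extreme learning machines: a survey, Int. J. Mach. Learn. Cybern. 2 (2011) 107–122.

[3] D. Wang, P. Wang, Y. Ji, An oscillation bound of the generalization performance of extreme learning machine and corresponding analysis, Neurocomputing, doi:10.1016/j.neucom.2014.10.006.

[4] A. Rahimi, B. Recht, Random features for large-scale kernel machines, in: NIPS, 2007.

[5] A. Rahimi, B. Recht, Weighted sums of random kitchen sinks: replacing minimization with randomization in learning, in: NIPS, 2008.

[6] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (21) (2017) 1–38.

[7] A. Rudi, L. Rosasco, Generalization properties of learning with random features, in: NIPS, 2017.

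[8] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh, Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees, in: ICML, 2017.

[9] C. Louart, Z. Liao, R. Couillet, A random matrix approach to neural networks, Ann. Appl. Probab. 28 (2018) 1190–1248.

[10] S. Mei, A. Montanari, The generalization error of random features regression: precise asymptotics and the double descent curve, Commun. Pure Appl. Math. 75 (2022) 667–766.

[11] S. Mei, T. Misiakiewicz, A. Montanari, Generalization error of random feature and kernel methods: hypercontractivity and kernel matrix concentration, Appl. Comput. Harmon. Anal. 59 (2022) 3–84.

[12] L. Defilippis, B. Loureiro, T. Misiakiewicz, Dimension-free deterministic equivalents and scaling laws for random feature regression, in: NeurIPS, 2024, arXiv:2405.15699.

[13] S. Chatterjee, Superconcentration and Related Topics, Springer, 2014.

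[14] P. Nevai, Géza Freud, orthogonal polynomials and Christoffel functions. A case study, J. Approx. Theory 48 (1986) 3–167.

[15] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.

[16] S. Minsker, On some extensions of Bernstein's inequality for self-adjoint operators, Stat. Probab. Lett. 127 (2017) 111–119.

[17] S. Janson, Gaussian Hilbert Spaces, Cambridge University Press, 1997.

[18] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[19] E. Parviainen, J. Riihimäki, Y. Miche, A. Lendasse, Interpreting extreme learning machine as an approximation to an infinite neural network, in: KDIR, 2010, pp. 65–73.

[20] B. Frénay, M. Verleysen, Parameter-insensitive kernel in extreme learning for non-linear support vector regression, Neurocomputing 74 (2011) 2526–2531.

[21] A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988) 543–560.
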